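# Sharp Performance Guarantees for Share-of-Choice Product Line Design from Incomplete Conjoint Surveys

Claude

*Autonomous unpublished manuscript*

**Abstract.** The share-of-choice problem asks for a line of $M$ products that attracts as many customers as possible. Liu, Zhang, Gong and Liu (2023) solve it directly from conjoint data and bound the regret by a sampling term plus an estimation term. The estimation term does not decrease with the number $N$ of respondents, and it is infinite for short questionnaires. We prove a stronger guarantee, in which each respondent need only be measured on a random subspace. It is minimax optimal up to an absolute constant whenever $M\le\sqrt P$, where $P$ is the number of candidate products. Randomized metric questionnaires then give regret of order $N^{-1/2}$ even though no respondent's partworths are identified. We also determine how respondents substitute for questions. For one product and $K$ questions per respondent, the optimal regret is $\min\{1,\sqrt{P/(P_KN)}\}$ up to a polynomial factor in the number of attribute levels, where $P_K$ is an explicit count of the products that $K$ questions can evaluate. The lower bound holds for all adaptive surveys.

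## 1. Introduction

In product line design (PLD), a firm selects a few combinations of attribute levels to serve customers with different tastes. The share-of-choice (SOC) objective counts the customers who prefer some offered product to the outside option. A customer's utility is a sum of partworths, which the firm learns through a conjoint survey.

The answers of one respondent confine her partworths to a polyhedron (Toubia et al. 2003). Liu et al. (2023) maximize the worst-case SOC over these polyhedra. Consider $A$ attributes with $L$ levels in total, polyhedra of diameter at most $d$, and utilities with $\theta$-Lipschitz distribution functions. Their Proposition 1 bounds the expected regret by

$$
4e\log 2\,\sqrt{2(LM+2)/N}+\theta\sqrt A\,d. \tag{1}
$$

This leaves two difficulties.

- The bound is small only if every respondent is measured accurately in every direction. With fewer metric questions than free partworths, $d=\infty$, however many people are surveyed.
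- There is no lower bound. Thus (1) does not tell whether another model, or an adaptive survey, could do much better.

Our contributions are threefold.

- First, we replace (1) by
$$2\sqrt{M\log(eP/M)/(\rho N)}+\theta\sqrt A\,d.$$
Here $d$ is measured only along a random subspace, and $\rho$ is the smallest probability that this subspace contains a given line. The setting of (1) is the case $\rho=1$. We prove a matching lower bound (Theorem 1).
- Second, we show that $\rho$ governs the performance of every static metric design, whatever method analyzes the answers (Theorem 2). We find the best $\rho$ exactly for one product, and up to a factor depending only on $M$ for binary attributes (Proposition 1).
- Third, we prove a lower bound for fully adaptive surveys (Theorem 3). For one product and small target regret, adaptivity saves at most a polynomial factor. With binary attributes, the required sample size is $2^{A+1-K}/\varepsilon^2$ up to that factor, where $\varepsilon$ is the target regret.

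Section 2 reviews related work and Section 3 fixes notation. Section 4 gives the guarantee and Section 5 studies survey design. Section 6 evaluates the bounds on an example and Section 7 concludes. All proofs are in the e-companion.

## 2. Literature Review

Two streams of work are relevant: statistical guarantees for PLD, and learning a population from few questions per person.

### 2.1 Guarantees for Data-driven Product Line Design

The closest result is (1). More recently, Liu et al. (2026) gave finite-sample guarantees for Wasserstein-robust revenue maximization. They use either a logit model or samples of entire utility vectors.

With fully observed utilities, SOC is a maximum coverage problem. The rate $\sqrt{\log(\text{number of lines})/N}$ is then standard; see Kleywegt et al. (2002) and Neoh et al. (2026, Theorem 4.1). We claim no novelty for that case of our upper bound. Kehne (2026) gives lower bounds for coverage with unrestricted approval sets. Our lower bounds must instead be realized by additive partworths, and they account for incomplete measurement.

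### 2.2 Learning from Short Questionnaires

Lenk et al. (1996) recover heterogeneity from short questionnaires in a hierarchical Bayes model. Sándor and Wedel (2005) show the benefit of varying the design across respondents. We assume no parametric population model and use the inverse-probability weights of Horvitz and Thompson (1952).

Ge et al. (2026) identify a population of linear utilities from two comparisons per person, provided every direction can be queried. A conjoint catalog offers only finitely many directions, and finitely many projections do not determine a general distribution (Heppes 1956). Halpern et al. (2023) and Lindeboom et al. (2025) prove lower bounds for non-adaptive committee selection by hiding interactions that only a joint query reveals. Theorem 2 uses this idea, but it must also hide the interaction from exact utility differences.

Theorem 3 perturbs a Gaussian along hidden directions, in the spirit of Diakonikolas et al. (2017). It factors the likelihood over respondents, as in lower bounds for distributed estimation (Braverman et al. 2016). Its counting step is a stable version of Odlyzko's (1988) bound on the number of cube vertices in a subspace, obtained by the classical maximum-volume argument.

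## 3. Preliminary

### 3.1 The SOC Problem

Attribute $a\in[A]$ has $L_a\ge2$ levels, and $L=\sum_aL_a$. A product is a vector $x\in\{0,1\}^L$ that selects one level of each attribute. The catalog $\mathcal P$ has $P=\prod_aL_a$ products and spans a space of dimension $D=L-A+1$.

Fix $1\le M<P$. A line $X$ is a nonempty set of at most $M$ products. The set $\mathcal X$ of lines satisfies

$$
\log|\mathcal X|\le H:=M\log(eP/M)\le ML .
$$

A customer with partworths $u\in\mathbb R^L$ buys from $X$ if $f(u,X):=\mathbf 1\{\max_{x\in X}u^Tx\ge0\}$ equals one. For a population $\Pi$, put

$$
S(X)=\mathbb E_{u\sim\Pi}f(u,X),\qquad \operatorname{Reg}(X)=\max_{Y\in\mathcal X}S(Y)-S(X).
$$

The respondents' partworths $u_1,\dots,u_N$ are i.i.d. from $\Pi$. A *rule* is any map, possibly randomized, from the observed data to a line.

### 3.2 Conjoint Data and the Robust Model

Responses are error-free, so the survey yields polyhedra $\mathcal U_n\ni u_n$. The model of Liu et al. (2023) is

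$$
\text{[PCO-R]}\qquad \max_{X\in\mathcal X}\ \frac1N\sum_{n\in[N]}\inf_{u\in\mathcal U_n}f(u,X).
$$

A *metric question* is a vector $q=x-x'$ with $x,x'\in\mathcal P\cup\{0\}$, where $0$ is the outside option. Its answer is $u_n^Tq$. It takes $D$ such questions to determine the utilities of all products.

## 4. A Weighted SOC Model

Assign to respondent $n$ a subspace $V_n\subseteq\mathbb R^L$ on which she is to be measured. The $V_n$ are i.i.d. with a known law and are independent of the partworths. Define

$$
p(X)=\Pr(X\subset V_n),\qquad \rho=\min_{X\in\mathcal X}p(X).
$$

We call $\rho$ the *coverage*. When $\rho>0$, let $X^N$ solve

$$
\text{[PCO-W]}\qquad \max_{X\in\mathcal X}\ \frac1{Np(X)}\sum_{n\in[N]}\mathbf 1\{X\subset V_n\}\inf_{u\in\mathcal U_n}f(u,X).
$$

If $V_n=\mathbb R^L$ always, this is PCO-R.

### 4.1 Performance Guarantee

**Theorem 1.** *Consider the following conditions.*

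- *a) The orthogonal projection of $\mathcal U_n$ onto $V_n$ has diameter at most $d$, for every $n$.*
- *b) For every line $X$, the distribution function of $\max_{x\in X}u^Tx$ is $\theta$-Lipschitz.*

*(i) Under a) and b),*

$$
\mathbb E\operatorname{Reg}(X^N)\le 2\sqrt{\frac{H}{\rho N}}+\theta\sqrt A\,d. \tag{2}
$$

*If $\rho=1$, the factor $2$ can be replaced by $1/\sqrt2$. If $d=0$, condition b) is not needed.*

*(ii) Let $M\le\sqrt P$. For all $N\ge1$, $\rho\in(0,1]$, $\theta>0$, $d\ge0$ and every rule based on $(V_n,\mathcal U_n)_{n\in[N]}$, there is an instance satisfying a) and b), with coverage at least $\rho$, on which the expected regret is at least*

$$
c\min\Big\{1,\ \sqrt{\frac{H}{\rho N}}+\theta\sqrt A\,d\Big\}.
$$

*Here $c>0$ is an absolute constant.*

The theorem improves (1) in two ways.

- For $V_n=\mathbb R^L$, the model and hypotheses are those of (1), and (2) implies (1). The dependence on each $L_a$ drops from linear to logarithmic. The polyhedra may depend arbitrarily on one another, as they do when questions are chosen from pooled answers.
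- For proper subspaces $V_n$, the polyhedra may be unbounded. Part (ii) shows that no rule can remove the estimation term given only a) and b). The next section removes it through the survey design.

## 5. Static and Adaptive Conjoint Analysis

From now on each respondent answers at most $K\ge1$ metric questions. A choice between two priced alternatives is a function of the metric answer. The lower bounds below therefore also hold for pairwise choice questions.

### 5.1 Static Designs

A *static design* is a distribution over lists of at most $K$ questions, from which each respondent receives an independent draw. Let $V_n$ be the span of her questions. Then $\mathcal U_n=u_n+V_n^\perp$, so a) holds with $d=0$. For **every** population, Theorem 1 gives

$$
\mathbb E\operatorname{Reg}(X^N)\le2\sqrt{H/(\rho N)}. \tag{3}
$$

The dependence on $\rho$ is correct for each individual design.

**Theorem 2.** *Fix a static design with coverage $\rho\ge0$, any rule, and any $\theta>0$. There is a population satisfying b) on which the expected regret is at least*

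$$
\frac{13^{-M}}{40M}\min\Big\{1,\sqrt{\frac{M}{\rho N}}\Big\},
$$

*where the minimum equals $1$ if $\rho=0$.*

For example, one common questionnaire with $K<D$ has $\rho=0$, so its worst-case regret does not tend to zero.

Let $\rho_K$ be the largest coverage of a static design, and define

$$
P_K=\max\Big\{\prod_ak_a:\ k_a\in[L_a],\ \ 1+\sum_a(k_a-1)\le K\Big\}.
$$

The *random subcatalog design* with parameters $(k_a)$ keeps a uniformly random set of $k_a$ levels of each attribute, independently across attributes. It compares one product of this subcatalog with the outside option. It then compares that product with each of its $\sum_a(k_a-1)$ single-attribute variants in the subcatalog. These questions span the subcatalog.

**Proposition 1.**

*(i) $\rho_K\le(P_K/P)^M$.*

*(ii) If $M\le k_a\le L_a$ and $1+\sum_a(k_a-1)\le K$, then $\rho_K\ge\prod_a\binom{k_a}{M}/\binom{L_a}{M}$. In particular, $\rho_K=P_K/P$ when $M=1$.*

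*(iii) If every $L_a=2$ and $M\le K\le A+1$, then $2^{-M(A+M-K)}\le\rho_K\le2^{-M(A+1-K)}$.*

In the setting of (iii), let $\varepsilon<13^{-M}/(40M)$. By (3) and Theorem 2, the number of respondents that the best static design needs for regret $\varepsilon$ is

$$
2^{M(A-K)\pm O(M^2+\log A)}\,\varepsilon^{-2}.
$$

### 5.2 Adaptive Designs

An *adaptive survey* chooses the next respondent and question using all previous answers and a random seed. It may return to earlier respondents. This includes the column-generation scheme of Liu et al. (2023).

**Theorem 3.** *Let $M\le\min_aL_a$ and $M\le K<D$. Put*

$$
\bar\rho=\min\big\{\rho_{K+1+(M-1)A},\ (P_{K+1}/P)^{M/2}\big\},
$$

*and suppose $\bar\rho\le2^{-M-2}$. For every adaptive survey, every rule and every $\theta>0$, there is a population satisfying b) on which the expected regret is at least*

$$
\frac{1}{16\,(15ML^{3/2})^M}\min\Big\{1,\frac1{\sqrt{\bar\rho N}}\Big\}.
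$$

Let $\mathcal R(N,K)$ be the infimum, over adaptive surveys and rules, of the worst-case expected regret.

**Corollary 1.** *For $M=1$, every catalog, every $N$ and $1\le K\le D$,*

$$
\frac{c}{L^{3/2}}\min\Big\{1,\sqrt{\frac{P}{P_KN}}\Big\}\ \le\ \mathcal R(N,K)\ \le\ 2\sqrt{\frac{P\log(eP)}{P_KN}},
$$

*where $c>0$ is an absolute constant. The upper bound is achieved by PCO-R itself under a random subcatalog design.*

The ratio $P/P_K$ can be exponential in $L$, whereas the gap between the bounds is polynomial. For binary attributes, $P/P_K=2^{A+1-K}$.

## 6. Numerical Illustration

Take $M=1$ and level counts $(5,8,9,9)$, as in the experiments of Liu et al. (2023). Then $P=3240$ and $D=28$. Even with exactly known partworths, (1) is about $61.2/\sqrt N$. The table evaluates Theorem 1, with constants rounded up.

| $K$ | $(k_a)$ | Bound from Theorem 1 |
|---|---|---|
| 28 | (5,8,9,9) | $2.2/\sqrt N$ |
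| 20 | (5,6,6,6) | $10.5/\sqrt N$ |
| 13 | (4,4,4,4) | $21.5/\sqrt N$ |
| 9 | (3,3,3,3) | $38.2/\sqrt N$ |

In the last three rows, some product utilities are unbounded over each polyhedron, so (1) gives no guarantee.

## 7. Conclusions

We have given a minimax optimal guarantee for robust SOC design and extended it to surveys that identify no individual's partworths. For such surveys, coverage determines how many respondents are needed.

Three questions remain open. First, for $M\ge2$ our adaptive lower bound does not match the static upper bound. Second, Corollary 1 has a polynomial gap, and its lower bound concerns target regrets of order $L^{-3/2}$ or smaller. Third, our results are statistical: for $M\ge2$ the weights in PCO-W can depend on the line, and we have not studied efficient formulations.

# E-companion

## EC.1 Proofs

Write $\phi$ and $\Phi$ for the standard normal density and distribution function. We use Pinsker's inequality in the form $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

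Call a population *regular* if $u^Tx$ has a bounded density for every product $x$. Multiplying all partworths by a known positive constant changes neither the shares nor the information in the data. A large enough constant makes any finite family of regular populations satisfy b) for a prescribed $\theta$. When $d=0$, it therefore suffices to prove lower bounds over finite regular families that do not depend on the rule.

A *box* is a set of products obtained by restricting each attribute to a subset of its levels. Let $\zeta$ be uniform on $[1,2]$. A customer *loyal* to a box has partworth $\zeta$ on its levels and $-A\zeta$ on all others. She accepts exactly the products in the box, and her distribution is regular.

### EC.1.1 Proof of Theorem 1(i)

Let $Z_n(X)=\mathbf 1\{X\subset V_n\}f(u_n,X)/p(X)$. For fixed $X$ these variables are i.i.d. in $[0,1/\rho]$, with mean $S(X)$ and second moment at most $1/\rho$. Let $\hat S(X)$ be their average, and put $\Delta=\max_X(\hat S(X)-S(X))$.

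Since $e^y\le1+y+y^2$ for $y\le1$, we have $\mathbb Ee^{\lambda(Z_n(X)-S(X))}\le e^{\lambda^2/\rho}$ for $0<\lambda\le\rho$. By Jensen's inequality,

$$
\mathbb E\Delta\le\frac1{\lambda N}\log\sum_X\mathbb Ee^{\lambda N(\hat S(X)-S(X))}\le\frac H{\lambda N}+\frac\lambda\rho .
$$

If $H>\rho N$, then (2) is trivial. Otherwise take $\lambda=\sqrt{\rho H/N}$ to get $\mathbb E\Delta\le2\sqrt{H/(\rho N)}$. When $\rho=1$, Hoeffding's lemma replaces $\lambda^2/\rho$ by $\lambda^2/8$ for all $\lambda$, which gives $\mathbb E\Delta\le\sqrt{H/(2N)}$.

Let $\underline S$ be the objective of PCO-W, and let $X^*$ maximize $S$. Since $u_n\in\mathcal U_n$, we have $\underline S\le\hat S$. Hence

$$
S(X^N)\ge\underline S(X^N)-\Delta\ge\underline S(X^*)-\Delta .
$$

For a product $x\in V_n$ and $u\in\mathcal U_n$, condition a) gives $|(u-u_n)^Tx|\le\sqrt A\,d$. Therefore

$$
\mathbb E\underline S(X^*)\ge\Pr\Big(\max_{x\in X^*}u_1^Tx\ge\sqrt A\,d\Big)\ge S(X^*)-\theta\sqrt A\,d .
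$$

The last step uses b) only if $d>0$. Combining the displays proves (i). ∎

### EC.1.2 Proof of Theorem 1(ii)

**Step 1: disjoint boxes.** Order the attributes so that $L_1\ge\dots\ge L_A$. Let $b\ge1$ be least with $L_1\cdots L_b\ge M$. Put $R=L_1\cdots L_{b-1}$ and $k=\lceil M/R\rceil\le L_b$, so that $M\le Rk\le2M$.

Fix the levels of the first $b-1$ attributes, and restrict attribute $b$ to one of $k$ disjoint groups of $\lfloor L_b/k\rfloor$ levels. This yields $Rk$ disjoint boxes, of which we keep $M$. They have common level counts $\ell_a$ and common size $B\ge P/(4M)$.

At least $A/3$ attributes have $\ell_a\ge2$. For $A\ge2$, this holds because $M\le\sqrt P$ forces $b\le\lceil A/2\rceil$. For $A=1$, it holds because $P\ge2M$. In particular $B\ge2$, so $eP/M\le16B\le B^5$ and $M\log B\ge H/5$.

**Step 2: reduction to one product per box.** Draw independent uniform targets $x_m^*$ from the boxes. A customer belongs to a uniformly random box $m$ and rejects every product outside it. With probability $2/3$ she accepts the whole box. Otherwise she is *selective* and accepts $x$ with a probability $v_m(x)$ that is largest at $x_m^*$.

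Given a line $X$, let $\hat x_m$ be its product in box $m$ if it has exactly one, and a fixed product of that box otherwise. Suppose $n_0$ boxes contain no product of $X$ and $n_2$ contain at least two. Then $n_2\le n_0$.

Compared with the line of targets, an empty box loses at least $2/(3M)$, and a box with several products gains at most $1/(3M)$. Since $\frac23n_0-\frac13n_2\ge\frac16(n_0+n_2)$,

$$
\operatorname{Reg}(X)\ge\frac1{6M}\sum_m\big(v_m(x_m^*)-v_m(\hat x_m)\big). \tag{4}
$$

**Step 3: the sampling term.** With probability $\rho$ let $(V_n,\mathcal U_n)=(\mathbb R^L,\{u_n\})$. Otherwise let $(V_n,\mathcal U_n)=(\{0\},\mathbb R^L)$. Set

$$
\lambda=\min\big\{\sqrt{M/(\rho N)},\ 1/\sqrt{\log B}\big\}.
$$

Nonselective customers are loyal to their box. A selective customer has independent normal partworths $g_l$ on the levels of her box. In attribute $a$, the variance is $\log\ell_a$, and the mean is $\lambda\log\ell_a$ at the target level and zero elsewhere. Every level outside the box has partworth $-\zeta-\|g\|_1$, with $\zeta$ independent of $g$. These populations are regular, and

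$$
v_m(x)=\Phi\Big(\frac{\lambda}{\sqrt{\log B}}\sum_{a:\ x\text{ agrees with }x_m^*}\log\ell_a\Big).
$$

The argument of $\Phi$ lies in $[0,1]$.

Fix $m$ and an attribute with $\ell_a\ge2$. Reveal all customer types and all other target levels. Any two values of the remaining target level give data laws with divergence at most

$$
\frac{\rho N}{3M}\lambda^2\log\ell_a\le\frac13\log\ell_a .
$$

This also bounds the mutual information. By Fano's inequality, the error probability $\pi$ of any guess satisfies $\frac23\log\ell_a\le h(\pi)+\pi\log\ell_a$, where $h$ is the binary entropy. Since $h(0.1)<0.33<(\frac23-0.1)\log2$, we get $\pi\ge0.1$.

By (4), the expected regret averaged over the targets is at least

$$
\frac{\phi(1)}{60}\lambda\sqrt{\log B}\ge\frac{\phi(1)}{60}\min\Big\{1,\sqrt{\frac H{5\rho N}}\Big\}.
$$

**Step 4: the estimation term.** Now let $V_n=\mathbb R^L$ and $\lambda=\min\{d/\sqrt{2A},\,1/(\theta A)\}$. Each customer draws $Z$ uniformly from $[-1/\theta,0]$. Each of her partworths is $Z/A$ plus the following offset:

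- $-2/\theta$ on levels outside her box;
- $1/(\theta A)$ on levels inside the box, if she is nonselective;
- $\lambda$ on target levels and $0$ on the other levels inside the box, if she is selective.

This population has the form required in Step 2. Given the customer's box and type, the best utility in any line is $Z$ plus a constant, so b) holds. Moreover, $v_m(x)$ is $\theta\lambda$ times the number of attributes on which $x$ and $x_m^*$ agree.

For a nonselective respondent let $\mathcal U_n=\{u_n\}$. For a selective one, let $\mathcal U_n$ be the convex hull of her partworth vectors over all possible targets, with $Z$ held fixed. Its diameter is at most $\lambda\sqrt{2A}\le d$.

The data are independent of the targets. So $\hat x_m$ is wrong on at least $A/6$ attributes in expectation. By (4), the average regret is at least

$$
\frac{\theta\lambda A}{36}=\frac1{36}\min\big\{1,\theta d\sqrt{A/2}\big\}.
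$$

The larger of the bounds in Steps 3 and 4 proves (ii). ∎

### EC.1.3 Proof of Theorem 2

Choose a line $X$ with $p(X)=\rho$. Adding products cannot increase $p$, so we may take $|X|=M$. We build two populations that a questionnaire can distinguish only if its span contains $X$.

**Step 1: an adapted basis.** The cone generated by $X$ is pointed and has some dimension $r\le M$. Take a chain of its faces $\{0\}=F_0\subset F_1\subset\dots\subset F_r$ with $\dim F_j=j$. Let $w_j\in\operatorname{span}F_j$ be the inward unit normal to the facet $F_{j-1}$ of $F_j$. Extend $w_1,\dots,w_r$ to an orthonormal basis of $\mathbb R^L$. In Steps 1–3, coordinates refer to this basis.

If $x\in X\cap(F_j\setminus F_{j-1})$, then the last nonzero coordinate of $x$ is the $j$th, and it is positive. Every $j\in[r]$ occurs in this way, because a face is generated by the products of $X$ it contains.

Let $x^\circ$ be the product spanning $F_1$. No other product is parallel to it. Choose a product $y\notin X$ and put $X'=(X\setminus\{x^\circ\})\cup\{y\}$.

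**Step 2: a perturbation with vanishing projections.** The density $\psi(z)=(1-\cos z)/(\pi z^2)$ has characteristic function $(1-|t|)_+$. Hence the Fourier transform of $\psi(z)\sin2z$ vanishes outside $1\le|t|\le3$.

Let $\xi_1,\dots,\xi_L$ be independent with density $\psi$. For $s>1$, let $\mu$ be the law of $u=\sum_js^j\xi_jw_j$. Define a signed measure of total mass zero by

$$
d\nu=\prod_{j\le r}\sin(2\xi_j)\,d\mu .
$$

If its Fourier transform $\hat\nu(q)$ is nonzero, then $|q_j|\ge s^{-j}$ for $j\le r$, and $|q_j|\le3s^{-j}$ for all $j$.

Let $V$ be a questionnaire span that does not contain $X$. Then some $v\in V^\perp$ has its first nonzero coordinate at an index $j\le r$. Whenever $\hat\nu(q)\ne0$,

$$
|v^Tq|\ge|v_j|s^{-j}-3\sum_{i>j}|v_i|s^{-i},
$$

and the right side is positive for large $s$. Thus $\hat\nu$ vanishes on $V$, so the projection of $\nu$ onto $V$ is the zero measure. There are finitely many questionnaire spans. For all large $s$, this therefore holds for every such $V$ at once.

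**Step 3: its effect on shares.** Write $\psi(z)=\frac1{2\pi}\int_{-1}^1(1-|t|)\cos(tz)\,dt$. Integrating against $e^{-\delta z}\sin2z$ and letting $\delta\downarrow0$ gives

$$
\kappa:=\int_0^\infty\psi(z)\sin2z\,dz=\frac1{2\pi}\int_{-1}^1\frac{2(1-|t|)}{4-t^2}\,dt\ge\frac1{4\pi}>\frac1{13}.
$$

Let $C_Y=\{u:f(u,Y)=0\}$. If the last nonzero coordinate of a product $x$ is $x_j$, then $s^{-j}u^Tx\to x_j\xi_j$ as $s\to\infty$.

By Step 1, the indicator of $C_X$ converges almost surely to that of $\{\xi_1<0,\dots,\xi_r<0\}$. The indicator of $C_{X'}$ converges to a function that does not involve $\xi_1$. Dominated convergence gives $\nu(C_X)\to(-\kappa)^r$ and $\nu(C_{X'})\to0$. Fix $s$ so large that Step 2 applies and

$$
|\nu(C_X)-\nu(C_{X'})|\ge13^{-M}.
$$

**Step 4: two populations.** Put $\alpha=1/(5M)$ and $\eta=\frac12\min\{1,\sqrt{M/(\rho N)}\}$. Let $\Pi_\pm$ be the mixture with

- weight $\alpha$ on $\mu\pm\eta\nu$;
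- weight $3\alpha$ on customers loyal to $\{x\}$, for each $x\in X\cap X'$;
- weight $\alpha(1+\mu(C_X))$ on customers loyal to $\{x^\circ\}$;
- weight $\alpha(1+\mu(C_{X'}))$ on customers loyal to $\{y\}$.

These weights sum to at most $(3M+2)\alpha\le1$. The remaining customers have all partworths equal to $-\zeta$ and buy nothing. Both populations are regular.

Let $S_0=(S_++S_-)/2$. Then $S_0(X)=S_0(X')=(3M-1)\alpha$. A line missing a product of $X\cap X'$ has $S_0\le(3M+2)\alpha-3\alpha$. Any remaining line other than $X$ and $X'$ has $S_0\le(3M-2)\alpha$. So $X$ and $X'$ both maximize $S_0$. For every line $Y$, it follows that

$$
\begin{aligned}
\operatorname{Reg}_+(Y)+\operatorname{Reg}_-(Y)&\ge\max\{S_+(X)+S_-(X'),\ S_+(X')+S_-(X)\}-2S_0(Y)\\
&\ge\alpha\eta\,13^{-M}.
\end{aligned}\tag{5}
$$

By convexity and $\mathrm{KL}\le\chi^2$, we have $\mathrm{KL}(\Pi_+\|\Pi_-)\le4\alpha\eta^2/(1-\eta)\le8\alpha\eta^2$. By Step 2, a respondent's answers have the same law under both populations unless $X\subset V_n$. The two data laws thus have divergence at most $8\rho N\alpha\eta^2\le2/5$, and total variation below $1/2$.

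Integrate (5) against the minimum of the two data laws. The two expected regrets sum to at least $\alpha\eta13^{-M}/2$. One of them is at least $\alpha\eta13^{-M}/4$, as claimed. ∎

### EC.1.4 Proof of Proposition 1

**Lemma 1.** *For every $k$-dimensional subspace $V\subseteq\mathbb R^L$ there is a set $I$ of $k$ coordinates with the following property. If $z\in\mathbb Z^L$ vanishes on $I$ and $\operatorname{dist}(z,V)<1/\sqrt{k+1}$, then $z=0$.*

*Proof.* Take a matrix whose columns are a basis of $V$. Let $I$ index $k$ rows with the largest absolute determinant. By Cramer's rule, each row $l\notin I$ is a combination of these rows with coefficients $|c_{li}|\le1$. The vector $e_l-\sum_{i\in I}c_{li}e_i$ is orthogonal to $V$ and has norm at most $\sqrt{k+1}$. Its inner product with $z$ is $z_l$. Hence $|z_l|<1$, and so $z_l=0$. ∎

(i) Suppose $\dim V\le K$ and $V$ contains a product. Differences of products in $V$ lie in $V\cap\mathbf 1^\perp$, which has dimension at most $K-1$. By Lemma 1, the products in $V$ are determined by at most $K-1$ coordinates.

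If $j_a$ of these coordinates belong to attribute $a$, then $V$ contains at most $\prod_a\min\{j_a+1,L_a\}\le P_K$ products. So $M$ independent uniform products all lie in $V$ with probability at most $(P_K/P)^M$. Averaging over the design proves (i).

(ii) A line uses at most $M$ levels of attribute $a$. A random set of $k_a$ levels contains them with probability at least $\binom{k_a}M/\binom{L_a}M$. The random subcatalog design therefore has the stated coverage.

(iii) The upper bound is (i), with $P_K=2^{K-1}$. For the lower bound, ask for the difference between the two levels of each of the first $K-M$ attributes. Then compare $M$ independent uniform products with the outside option.

List a line as $x_1,\dots,x_M$, with repetitions if needed. It lies in the span whenever, for each $m$, the $m$th random product agrees with $x_m$ on the other $A+M-K$ attributes. This has probability $2^{-M(A+M-K)}$. ∎

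### EC.1.5 Proof of Theorem 3

Draw a hidden ordered line $X=(x_1,\dots,x_M)$ as follows. Independently for each attribute, assign levels to the $M$ products by a uniformly random injection. The products then have disjoint supports. For $\sigma\in\{\pm1\}^M$, the integer vector $z_\sigma(X)=\sum_m\sigma_m\,m\,x_m$ determines $X$.

**Step 1: few hidden lines are close to a subspace.** We claim that for every $\sigma$ and every $V$ with $\dim V\le K$,

$$
\Pr_X\Big(\operatorname{dist}(z_\sigma(X),V)<\frac1{2\sqrt L}\Big)\le\bar\rho. \tag{6}
$$

Take $I$ from Lemma 1, and let $j_a$ count its coordinates in attribute $a$. Since $K+1\le L$, two hidden lines in the event coincide if their vectors agree on $I$. The probability is therefore at most $\prod_a\pi_a$. Here $\pi_a$ is the number of possible restrictions of $z_\sigma$ to these $j_a$ coordinates, divided by the number of injections. We bound $\pi_a$ in two ways.

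First, every restriction is realized by an injection into one fixed set of $k_a=\min\{j_a+M,L_a\}$ levels. Hence $\pi_a\le\binom{k_a}M/\binom{L_a}M$. Proposition 1(ii) gives $\prod_a\pi_a\le\rho_{K+1+(M-1)A}$.

Second, suppose $r=L_a-j_a\ge1$. Let $J$ count the products whose level in attribute $a$ lies outside $I$. The number of injections sharing a given restriction is

$$
r(r-1)\cdots(r-J+1)\ge(r!)^{J/r}\ge r^{J/2}.
$$

The expectation of a convex function of a sum sampled without replacement is at most its value with replacement (Hoeffding 1963, Theorem 4). Therefore

$$
\pi_a\le\mathbb E\,r^{-J/2}\le(\mathbb E\,r^{-J})^{1/2}\le\Big(\frac{j_a+1}{L_a}\Big)^{M/2}.
$$

If $j_a=L_a$, then $\pi_a=1$. Thus $\prod_a\pi_a\le(P_{K+1}/P)^{M/2}$, which proves (6). Since $\pi_a\ge L_a^{-M}$, we also obtain $\bar\rho\ge P^{-M}\ge e^{-LM}$.

**Step 2: the populations.** Let $\Pi_0$ be standard normal on $\mathbb R^L$. Set $t=5L\sqrt M$ and $\eta=\frac14\min\{1,(\bar\rho N)^{-1/2}\}$. Define

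$$
h_X(u)=(-1)^{M+1}\prod_m\sin(tm\,u^Tx_m),\qquad d\Pi_X=(1+\eta h_X)\,d\Pi_0 .
$$

Under $\Pi_0$ the variables $u^Tx_m$ are independent $N(0,A)$. Hence $\mathbb E_0h_X=0$, and $\Pi_X$ is a regular population.

Expanding the sines writes $h_X$ as an average of the functions $e^{itz_\sigma(X)^Tu}$ with coefficients of modulus one. Integrating out the component of $u$ orthogonal to $V$ gives

$$
\big|\mathbb E_0[h_X\mid\operatorname{proj}_Vu]\big|\le\beta(X,V):=2^{-M}\sum_\sigma e^{-t^2\operatorname{dist}(z_\sigma(X),V)^2/2}. \tag{7}
$$

Outside the event in (6), the corresponding exponential is at most $e^{-t^2/(8L)}\le e^{-3LM}$. For $\dim V\le K$, Jensen's inequality and a union bound give, respectively,

$$
\mathbb E_X\beta(X,V)^2\le\bar\rho+e^{-6LM}\le2\bar\rho,\qquad
\Pr_X\big(\beta(X,V)>e^{-3LM}\big)\le2^M\bar\rho\le\tfrac14. \tag{8}
$$

**Step 3: missing the hidden line is costly.** Write $S_0$ and $S_X$ for the shares under $\Pi_0$ and $\Pi_X$. Harris's inequality states that decreasing events of independent variables are positively correlated. Applied to the events $\{u^Tx<0\}$, it gives $S_0(Y)\le1-2^{-M}=S_0(X)$ for every line $Y$.

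Let $G(\tau)=\int_0^\infty\phi(z)\sin(\tau z)\,dz$. Integration by parts gives $G'=\phi(0)-\tau G$. For $\tau\ge10$, it follows that

$$
G(\tau)=\phi(0)e^{-\tau^2/2}\int_0^\tau e^{y^2/2}dy\ge\phi(0)\frac{1-e^{-\tau^2/2}}\tau\ge\frac1{3\tau}.
$$

Since $MA\le L$, we have $10\le tm\sqrt A\le5ML^{3/2}$. By independence,

$$
S_X(X)-S_0(X)=\eta\prod_mG(tm\sqrt A)\ge\eta\gamma,\qquad\gamma:=(15ML^{3/2})^{-M}.
$$

The function $f(u,Y)$ depends only on the projection of $u$ onto $\operatorname{span}Y$. So (7) gives $S_X(Y)-S_0(Y)\le\eta\,\beta(X,\operatorname{span}Y)$. Also $e^{-3LM}\le\gamma/2$, because $M\le L$ and $30L^{5/2}\le e^{3L}$ for $L\ge2$. Consequently,

$$
\beta(X,\operatorname{span}Y)\le e^{-3LM}\quad\Longrightarrow\quad\operatorname{Reg}_X(Y)\ge\eta\gamma/2. \tag{9}
$$

**Step 4: the survey cannot find the hidden line.** Let $T$ be the transcript, consisting of all random seeds, questions and answers. Let $\mathbb P_0$ and $\mathbb P_X$ be its laws. Let $V_n$ be the span of the questions put to respondent $n$.

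Under $\Pi_0$ and given $T$, the components of the $u_n$ orthogonal to the $V_n$ are independent standard normal vectors on the spaces $V_n^\perp$. This follows by induction on the questions. Each question is determined by the past, and it reveals at most one new orthonormal coordinate of one respondent.

Put $a_n=\mathbb E_0[h_X(u_n)\mid T]$. Conditional independence gives

$$
\frac{d\mathbb P_X}{d\mathbb P_0}=\mathbb E_0\Big[\prod_n(1+\eta h_X(u_n))\,\Big|\,T\Big]=\prod_n(1+\eta a_n).
$$

Here $\mathbb E_0a_n=0$, and $|a_n|\le\beta(X,V_n)$ by the calculation in (7). Since $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$, the first bound in (8) yields

$$
\mathbb E_X\mathrm{KL}(\mathbb P_0\|\mathbb P_X)\le\eta^2\sum_n\mathbb E_0\mathbb E_X\beta(X,V_n)^2\le2\eta^2\bar\rho N\le\tfrac18 .
$$

Hence $\mathbb E_X\mathrm{TV}(\mathbb P_0,\mathbb P_X)\le1/4$.

Under $\mathbb P_0$ the output line $Y$ is independent of $X$, and its span has dimension at most $M\le K$. By (8), the premise of (9) holds with probability at least $3/4$. Under $\mathbb P_X$, it therefore holds with probability at least $1/2$ on average over $X$. The average regret is at least $\eta\gamma/4$, which is the stated bound. ∎

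### EC.1.6 Proof of Corollary 1

Use a random subcatalog design attaining $P_K$. A product lies in $V_n$ exactly when it belongs to the subcatalog, so $p(\{x\})=P_K/P$ for all $x$. If $x\notin V_n$, then $u^Tx$ is unbounded below on $\mathcal U_n$. The objectives of PCO-R and PCO-W are thus proportional, and (3) gives the upper bound.

For the lower bound, note that lowering some $k_a\ge2$ by one at most halves $\prod_ak_a$. Hence $P_{K+1}\le2P_K$. For $M=1$, Proposition 1 then gives $\bar\rho=P_{K+1}/P\le2P_K/P$.

If $P_K/P\le1/16$, then $K<D$ and $\bar\rho\le1/8$, so Theorem 3 applies. Otherwise $P/P_K<16$. In that case, Step 3 of EC.1.2 with $\rho=1$ gives a lower bound of order $N^{-1/2}$ even when all partworths are revealed, and hence for every survey. ∎
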